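# The Two Factors of LocalDrop: Sharp Complexity and Minimax Rates for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** LocalDrop penalizes each layer of a network by the product of two factors: the Euclidean norm of its trainable keep rates and the tail sum of its singular values. We ask whether the two factors together achieve anything that neither achieves alone. For spectrally normalized ReLU networks in which both are bounded, we prove that the worst-case metric entropy has order $1/\varepsilon$ and that the local Rademacher complexity has order $\delta^{1/4}/\sqrt n$. The upper bounds hold for every input distribution and contain no width, input dimension or logarithm. The resulting minimax rate for regression is $n^{-2/3}$. With the keep rates alone the rate is exactly $n^{-3/5}$, and with the singular values alone it is exactly $n^{-1/2}$. For one hidden layer our bounds match in every parameter, and the two budgets enter only through their product.

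## 1 Introduction

Deep networks often have many more weights than training examples, so their generalization has to be explained by quantities other than size. Norms of the weight matrices are the usual choice. They give guarantees at any width, but without assumptions on the inputs those guarantees typically decay like $n^{-1/2}$ in the sample size $n$. The local Rademacher complexity [2] is the standard tool for obtaining faster rates.

Lu, Xu, Du, Ishida, Zhang and Sugiyama [1] used this tool to design LocalDrop. Their method trains the weights $W^l$ together with one dropout keep rate per neuron, under the penalty

$$\mathrm{Reg}(W,\theta)=\sum_{l=1}^L\|\theta^{l-1}\|_2\sum_{j>h}\sigma_j(W^l).\tag{1}$$

They extract (1) from a complexity bound whose first term does not depend on $n$. That bound therefore gives no rate of convergence. It also leaves open whether both factors are needed, and whether a product is the right way to combine them.

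We answer these questions for fully-connected networks (FCNs). Each factor improves the exponent of the minimax rate that the other gives alone, and together they give $n^{-2/3}$. The keep-rate constraint makes the sizes of the activations summable, which confines the next layer to a thin ellipsoid of functions. The singular-value constraint lets the neurons of that layer share most of their description. The main work is to carry both properties through many ReLU layers without paying for the width and without multiplying constants from layer to layer.

## 2 Related Works

We review the origins of the penalty and then the closest complexity bounds.

### 2.1 Regularizations with Keep Rates and Singular Values

Dropout and its test-time weight scaling are described in [3]. Zhai and Wang [4] optimized keep rates through a Rademacher bound, and further bounds for dropout appear in [5], [6]. These analyses are global and have order $n^{-1/2}$. Spectral tail sums were derived as penalties from the local Rademacher complexity for kernel learning [7] and for linear multi-label models [8]. LocalDrop joins these two lines of work.

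### 2.2 Complexity Analyses for Neural Networks

The bounds of Golowich, Rakhlin and Shamir [9], Bartlett, Foster and Telgarsky [10], and Barron and Klusowski [11] correspond to metric entropy of order $\varepsilon^{-2}$. Shamir [12] recently obtained width-free entropy $\tilde O(\varepsilon^{-4})$ under operator and Frobenius constraints, without the product of Frobenius norms that appears in [9]. Ledent, Alves and Lei [13] exploit Schatten quasi-norms, with polynomial dependence on the width. Suzuki, Abe and Nishimura [14] use local Rademacher complexities under spectral decay assumptions on weights or activation covariances. Zhang and Wang [15] obtain fast rates for parallel networks with $\ell_p$-bounded coefficients, in terms of the size of each subnetwork. We know of no earlier rate faster than $n^{-1/2}$ for deep FCNs that is uniform over widths, input dimensions and input distributions.

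Our proof borrows three ideas:

- Sampling neurons according to the next weight matrix is a form of Maurey's method, used layer by layer in [12].
- Sampling the increments of a telescoping sum is a known way to remove bias [16]. Daniely and Granot [17] applied it to the neurons of two-layer networks.
- Lemma 1 is a variant of the chaining estimates for ellipsoids in [18].

The new steps are the propagation of ellipsoids with summable axes (Lemma 3) and the splitting of a layer with small nuclear norm (Lemma 4).

## 3 Complexity of the Hybrid Regularization

Inputs lie in the unit Euclidean ball of $\mathbb R^d$, and $\phi$ is the ReLU. A network with $L\ge2$ layers and $k$ outputs computes $f=f^L$, where

$$f^1(x)=W^1(\theta^0\odot x),\qquad f^l(x)=W^l\big(\theta^{l-1}\odot\phi(f^{l-1}(x))\big).\tag{2}$$

The keep rates $\theta^l$ have entries in $[0,1]$, and $\odot$ is the entrywise product. Thus each dropout mask is replaced by its mean. This is the usual test-time network, and LocalDrop makes the same substitution when it optimizes the keep rates [1, Section 4].

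For a distribution $P$ on the unit ball, put $\|f\|_P^2=\mathbb E_P\|f(x)\|_2^2$. Let $\mathcal N(\mathcal G,P,\varepsilon)$ be the least number of closed $\varepsilon$-balls in this norm that cover a class $\mathcal G$. Its logarithm is the metric entropy. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1 Local Rademacher Complexity of FCNs

**Definition 1.** Fix an integer $h\ge0$ and numbers $T\ge0$ and $\Theta\ge1$. The class $\mathcal F$ consists of all networks (2), with arbitrary hidden widths, such that for every $l$

$$\text{(i) }\ \sigma_1(W^l)\le1,\qquad\text{(ii) }\ \sum_{j>h}\sigma_j(W^l)\le T,\qquad\text{(iii) }\ \|\theta^{l-1}\|_2\le\Theta.$$

We write $H=h+T$ and assume $H\ge k$.

Some normalization like (i) is necessary. If $h\ge k$, the last matrix has no tail. One can then shrink all other matrices and all keep rates, compensate in the last matrix, and make (1) arbitrarily small without changing the function.

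**Definition 2.** Let $S=(x_1,\dots,x_n)$ have empirical distribution $P_n$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^k$. The empirical local Rademacher complexity is

$$R_S(\mathcal F,\delta)=\mathbb E\sup_{f\in\mathcal F,\ \|f\|_{P_n}^2\le\delta}\ \frac1n\sum_{i=1}^n\langle\xi_i,f(x_i)\rangle .$$

**Theorem 1.** *Put $A=\Theta H\sqrt k$ if $L=2$, and $A=L^2\Theta H^{3/2}$ if $L\ge3$. For every dimension $d$, distribution $P$, sample $S$ and $\varepsilon,\delta>0$,*

$$\log\mathcal N(\mathcal F,P,\varepsilon)\le\frac{CA}{\varepsilon},\qquad R_S(\mathcal F,\delta)\le C\sqrt{\frac An}\;\delta^{1/4}.$$

All theorems are proved in the Appendix. When $h=0$, the penalty controls the entropy without any normalization.

**Corollary 1.** *If $h=0$, the networks (2) with $\mathrm{Reg}(W,\theta)\le\Gamma$ have metric entropy at most $CL^2k^{3/2}(\Gamma/L)^L/\varepsilon$.*

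Indeed, rescale each keep-rate vector to unit Euclidean norm and each matrix to unit nuclear norm. By homogeneity and the arithmetic–geometric mean inequality, the original network lies in $(\Gamma/L)^L\mathcal F$ with $\Theta=1$ and $H=k$.

### 3.2 Sharpness of the Product

For the lower bounds we assume

$$2k\le H\le\Theta^2.\tag{3}$$

The second inequality says that the keep-rate budget suffices to retain $\lfloor H\rfloor$ neurons fully. Suprema over $P$ and $S$ include the choice of $d$.

**Theorem 2.** *Assume (3), and let $0<\varepsilon,\sqrt\delta\le c\sqrt k/\Theta$. At every depth $L\ge2$, and for all sufficiently large $n$,*

$$\sup_P\log\mathcal N(\mathcal F,P,\varepsilon)\ge\frac{c\,\Theta H\sqrt k}{\varepsilon},\qquad\sup_SR_S(\mathcal F,\delta)\ge c\sqrt{\frac{\Theta H\sqrt k}{n}}\;\delta^{1/4}.$$

For $L=2$, Theorems 1 and 2 agree up to universal constants. The budgets enter only through $\Theta(h+T)$, which is the product in (1) with $h$ added to the tail sum. For $L\ge3$ the exponents of $\varepsilon$, $\delta$, $n$ and $\Theta$ are sharp, and the entropy bounds differ by a factor of order $L^2\sqrt{H/k}$.

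### 3.3 An Extension to Single Factors

Let $\mathcal F_{\rm keep}$ be defined by (i) and (iii) only, and $\mathcal F_{\rm tail}$ by (i) and (ii) only.

**Theorem 3.** *Assume (3), and let $0<\varepsilon\le c\sqrt k/\Theta$. Then*

$$c\Big(\frac{\Theta^2\sqrt k}{\varepsilon}\Big)^{4/3}\le\sup_P\log\mathcal N(\mathcal F_{\rm keep},P,\varepsilon)\le CL\Big(\frac{L\Theta^3}{\varepsilon}\Big)^{4/3},$$

$$\sup_P\log\mathcal N(\mathcal F_{\rm tail},P,\varepsilon)\ge\frac{cHk}{\varepsilon^2}.$$

In particular, no analysis that ignores one of the two factors can give the exponent in Theorem 1.

## 4 Minimax Rates

Take $k=1$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim P$ and $|y_i|\le1$, and we write $f^*(x)=\mathbb E[y\mid x]$. The minimax risk of a class $\mathcal G$ is

$$\sup_d\ \inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|_P^2,$$

where the inner supremum is over all data distributions with $f^*\in\mathcal G$.

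**Theorem 4.** *(a) For every data distribution and $t>0$, with probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*

$$\|f-f^*\|_P^2\le\frac2n\sum_{i=1}^n\big[(f(x_i)-y_i)^2-(f^*(x_i)-y_i)^2\big]+C\Big(\frac An\Big)^{2/3}+\frac{Ct}n.$$

*(b) Under (3), the minimax risk of $\mathcal F$ is at least $c(\Theta H/n)^{2/3}$ whenever $n\ge H\Theta^4$.*

*(c) For fixed $L,H,\Theta$ satisfying (3), the minimax risks have the following exact orders as $n\to\infty$. Least squares over the class, solved to accuracy $1/n$, attains them.*

| Class | Bounded factors | Minimax risk |
|---|---|---|
| $\mathcal F_{\rm tail}$ | singular values | $n^{-1/2}$ |
| $\mathcal F_{\rm keep}$ | keep rates | $n^{-3/5}$ |
| $\mathcal F$ | both | $n^{-2/3}$ |

## 5 Conclusion

Bounding both factors of the LocalDrop penalty gives the minimax rate $n^{-2/3}$ at every fixed depth, uniformly in width and dimension. Removing either factor worsens the exponent. For one hidden layer, the product of the two budgets is exactly the quantity that governs the complexity.

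We have not determined the optimal dependence on $L$ and $H$ for deeper networks. Our results also do not cover the exact average over dropout masks, the convolutional penalty of [1], or the convergence of its training algorithm.

## 6 Appendix

### 6.1 Approximation of a Single Layer

Fix $P$, and let $\|\cdot\|$ be the norm of $L_2(P)$. For a vector $z$ of functions, put $\|z\|^2=\sum_i\|z_i\|^2$. Matrices act on such vectors pointwise. A *contraction* is a matrix with operator norm at most one. Throughout, $N$ is a positive integer.

A *dictionary* is a finite sequence $a=(a_\nu)$ in $L_2(P)$. Its *mass* is $\sum_\nu\|a_\nu\|$, and its *ellipsoid* is
$$\mathcal E(a)=\Big\{\sum_\nu v_\nu a_\nu:\|v\|_2\le1\Big\}.$$
The map $v\mapsto\sum v_\nu a_\nu$ has nuclear norm at most the mass. Its singular value decomposition therefore gives

$$a=O(\lambda_j\psi_j)_j,\qquad\mathcal E(a)=\Big\{\sum_jv_j\lambda_j\psi_j:\|v\|_2\le1\Big\}.\tag{4}$$

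Here $O$ has orthonormal columns, $\Psi(a)=(\psi_j)$ is orthonormal, and $\lambda_1\ge\lambda_2\ge\dots>0$ sum to at most the mass. We fix one such decomposition for each dictionary.

Given a finite orthonormal sequence $\Psi=(\psi_j)$, let $\Pi_q$ project onto the span of the $\psi_j$ with $2^q\le j<2^{q+1}$. For $y$ in the span of $\Psi$, an integer $s\ge0$ and $\beta\in[\frac12,1]$, define

$$\rho_s(y)=\sum_{q\ge0}\min(1,4^{q-s})\|\Pi_qy\|,\qquad[y]_\beta=\Big(\sum_{s\ge0}\big(2^{\beta s}\rho_s(y)\big)^r\Big)^{1/r},\qquad\frac1r=\beta+\frac12.$$

Note that $\rho_0(y)\ge\|y\|$, that $\rho_{s-1}(y)\le4\rho_s(y)$, and that $\rho_s(y)$ decreases to zero.

**Lemma 1.** *(a) There are sets $\{0\}\subset\mathcal C_0\subset\mathcal C_1\subset\cdots$ with $\log|\mathcal C_s|\le C2^s$ such that every $y$ with $\rho_s(y)\le1$ is within distance $2$ of $\mathcal C_s$.*

*(b) If $\mu_1\ge\mu_2\ge\dots\ge0$ and $y=\sum_jv_j\mu_j\psi_j$, then $[y]_\beta\le C\|\mu\|_{1/\beta}\|v\|_2$.*

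*Proof.* (a) The blocks $q>s$ have total norm at most one. For $q\le s$, the vector $\Pi_qy$ lies in a ball of radius $4^{s-q}$ and dimension at most $2^q$. Cover this ball at radius $2^{q-s-1}$ by at most $(1+4\cdot8^{s-q})^{2^q}$ points. The radii sum to less than one, and the logarithms of the cardinalities sum to at most $C2^s$. Add these nets, adjoin zero, and take the union over levels up to $s$.

(b) We have $\|\Pi_qy\|\le\mu_{2^q}w_q$, where $\sum_qw_q^2=\|v\|_2^2$. Since $r\le1$, summing geometric series in $s$ gives

$$[y]_\beta^r\le C\sum_q(2^{\beta q}\mu_{2^q}w_q)^r\le C\Big(\sum_q2^q\mu_{2^q}^{1/\beta}\Big)^{\beta r}\|v\|_2^r.$$

The second step is Hölder's inequality with $\beta r+r/2=1$. By monotonicity, the last sum is at most $2\sum_j\mu_j^{1/\beta}$. ∎

The next lemma treats the input layer.

**Lemma 2.** *There is a family of at most $e^{CN}$ dictionaries of mass at most $C\Theta$ with the following property. For all keep rates with $\|\theta\|_2\le\Theta$ and every matrix $G$, some member $a$ and some contraction $E$ satisfy*

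$$\|G(\theta\odot x-Ea)\|\le C\|G\|_F\,\Theta/N.$$

*Proof.* Order the coordinate functions by decreasing norm, so that $\|x_j\|\le j^{-1/2}$. We may assume $\|G\|_F=1$. Let $\gamma_j$ be the column norms of $G$, and put $w_j=\gamma_j\theta_j/\Theta$. Then $\sum_jw_j\le1$. Discard the indices with $w_j\|x_j\|=0$, which contribute nothing to $G(\theta\odot x)$.

Put each remaining index into a set $J$ independently, with probability $\pi_j=1$ for $j\le N$ and $\pi_j=\min(1,N^{3/2}j^{-1/2}w_j)$ for $j>N$. Let $\hat p_j=\theta_jx_j/\pi_j$ on $J$, and $\hat p_j=0$ elsewhere. Then

$$\mathbb E\|G(\theta\odot x-\hat p)\|^2\le\Theta^2\sum_{\pi_j<1}\frac{w_j^2}{j\pi_j}\le\frac{\Theta^2}{N^2},\qquad\mathbb E\sum_{j\in J}\sqrt{j/N}\le2N,\qquad\mathbb E\sum_j\|\hat p_j\|\le\Theta.$$

By Markov's inequality, some outcome has all three quantities at most four times these bounds. For this outcome $|J|\le9N$. The number of sets with $\sum_{j\in J}\sqrt{j/N}\le8N$ is at most

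$$e^{8N}\prod_{j\ge1}\big(1+e^{-\sqrt{j/N}}\big)\le e^{10N}.$$

For $j\in J$, round $\|\hat p_j\|$ up to a multiple of $\Theta/N$, and let $a_j$ be the positive multiple of $x_j$ with that norm. The mass of $a$ is at most $13\Theta$. In units of $\Theta/N$, the rounded norms are positive integers with sum at most $13N$, so there are at most $2^{13N}$ choices for them. Finally, $\hat p=Ea$ for a contraction $E$. ∎

We now pass through a ReLU layer. The new mass does not depend on the quantities $X$ and $Y$ below, which is why constants do not compound with depth.

**Lemma 3.** *Fix finite orthonormal sequences $\Psi',\Psi''$ and $\beta\in[\frac12,1]$. There is a family of at most $e^{CN}$ dictionaries of mass at most $C\Theta$ with the following property.*

*Let $z=z'+z''$ satisfy $\|z\|\le1$, with the coordinates of $z'$ and $z''$ in the spans of $\Psi'$ and $\Psi''$ respectively. Let $\theta$ be keep rates with $\|\theta\|_2\le\Theta$, and let $G$ have column norms $\gamma_i$. With brackets taken in the respective sequences, put*

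$$X=\Big(\sum_i(\gamma_i\theta_i[z_i']_\beta)^r\Big)^{1/r},\qquad Y=\sum_i\gamma_i\theta_i[z_i'']_{1/2}.$$

*Then some member $a$ and some contraction $E$ satisfy*

$$\|G(\theta\odot\phi(z)-Ea)\|\le C\big(XN^{-\beta}+YN^{-1/2}\big).$$

*Proof.* Put $b_i=\gamma_i\theta_i$, and discard the neurons with $b_i\|z_i\|=0$. If none remain, use the empty dictionary.

*Step 1: expanding each neuron.* Let $\rho_{is}=\rho_s(z_i')+\rho_s(z_i'')$. Let $\mathcal D_s=\mathcal C_s'+\mathcal C_s''$ be the sum of the sets given by Lemma 1(a) for $\Psi'$ and $\Psi''$. For $u\ge1$, put $\eta_{iu}=2^{-u}\|z_i\|$, and let $s(i,u)$ be the least $s$ with $\rho_{is}\le\eta_{iu}$. This index is nondecreasing in $u$.

Choose $c_{iu}\in\mathcal D_{s(i,u)}$ within distance $4$ of $z_i/\eta_{iu}$, and set $c_{i0}=0$. Define
$$g_{iu}=\phi(c_{iu})-2\phi(c_{i,u-1}).$$
Since $\phi$ is 1-Lipschitz and positively homogeneous, we have $\|g_{iu}\|\le12$, and telescoping gives

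$$\phi(z_i)=\sum_{u\ge1}\eta_{iu}g_{iu}.$$

*Step 2: choosing probabilities.* Put

$$\tau=XN^{-1/r}+\frac YN,\qquad\pi_{iu}=\min\Big(1,\frac{b_i\eta_{iu}}{\tau\,2^{s(i,u)/2}}\Big),\qquad K=\sum_{i,u}\pi_{iu}2^{s(i,u)}.$$

We claim that $K\le CN$. Fix $i$ and $s$, and let $\omega=b_i\rho_{is}2^{-s/2}/\tau$. Every $u$ with $s(i,u)=s$ has $\eta_{iu}\le4\rho_{is}$. For $s\ge1$ this follows from minimality, and for $s=0$ from $\rho_{i0}\ge\|z_i\|$. The $\eta_{iu}$ decrease geometrically, and $\min(1,v)\le\min(v^r,v)$ for $v\ge0$. Hence

$$\sum_{u:\,s(i,u)=s}\pi_{iu}\le C\min(\omega^r,\omega).$$

Split $\omega=\omega'+\omega''$ according to the two terms of $\rho_{is}$. Considering the larger term shows that $\min(\omega^r,\omega)\le2((\omega')^r+\omega'')$. Multiply by $2^s$, use $1-r/2=\beta r$, and sum over $i$ and $s$. This gives

$$K\le C\big((X/\tau)^r+Y/\tau\big)\le CN.$$

*Step 3: sampling.* Put each pair $(i,u)$ into a set $J$ independently with probability $\pi_{iu}$. The set is almost surely finite, since $\mathbb E|J|\le K$. Define

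$$\hat p_i=\theta_i\sum_{u:\,(i,u)\in J}\frac{\eta_{iu}g_{iu}}{\pi_{iu}},\qquad\alpha_{iu}=\frac{\theta_i\|z_i\|2^{-u/2}}{\pi_{iu}}.$$

The error is a series of independent centered terms, so

$$\mathbb E\|G(\theta\odot\phi(z)-\hat p)\|^2\le144\sum_{\pi_{iu}<1}\frac{b_i^2\eta_{iu}^2}{\pi_{iu}}\le144\,\tau^2K.$$

We also have $\mathbb E\sum_J2^{s(i,u)}=K$ and $\mathbb E\sum_J\alpha_{iu}\le3\sum_i\theta_i\|z_i\|\le3\Theta$. Fix an outcome in which all three quantities are at most four times these bounds. Its error is at most $C\tau\sqrt N$, which is the claimed bound.

Round each $\alpha_{iu}$ up to a multiple $\bar\alpha_{iu}$ of $\Theta/N$, and take $a=(\bar\alpha_{iu}g_{iu})_{(i,u)\in J}$. Since $|J|\le CN$, the mass is at most $C\Theta$. Moreover,

$$\hat p_i=\sum_{u:\,(i,u)\in J}2^{-u/2}\frac{\alpha_{iu}}{\bar\alpha_{iu}}\,a_{iu}.$$

Thus $\hat p=Ea$, where the rows of $E$ have disjoint supports and norms at most one. Such a matrix is a contraction.

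*Step 4: counting.* Each $g_{iu}$ is specified by the level $s=s(i,u)$ and two elements of $\mathcal D_s$. Give this triple the weight $\exp(-C_02^s)$, with $C_0$ so large that all triples have total weight at most $1/2$. Weight a list of triples by the product of their weights. All finite lists then have total weight at most $2$, while a list with $\sum2^s\le CN$ has weight at least $e^{-C_0CN}$. There are therefore at most $2e^{C_0CN}$ such lists.

As in Lemma 2, the rounded coefficients contribute at most $e^{CN}$ choices. These data determine $a$. The labels $(i,u)$ need not be recorded, so the width does not enter the count. ∎

The last lemma uses the nuclear norm to split a layer into a shared part and a small remainder.

**Lemma 4.** *Let $a$ have mass at most $\Lambda$, and put $\Psi''=\Psi(a)$. There is a family of at most $16^N$ orthonormal sequences with the following property.*

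*Let $z=U\Sigma y$, where $U$ has orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_t)$ has positive diagonal entries with sum at most $H$. Suppose that all $y_t\in\mathcal E(a)$ and $\|y\|\le1$. Then for some member $\Psi'$ there is a decomposition $z=z'+z''$, with coordinates in the respective spans, such that*

$$\sum_i[z_i']_1^2\le CH^2,\qquad\sum_i[z_i'']_{1/2}^2\le\frac{CH^2\Lambda^2}N.$$

*Proof.* By (4), write $y_t=\sum_jv_{tj}\lambda_j\psi_j$ with $\|v_t\|_2\le1$. Put $M_t=\lfloor N\sigma_t/H\rfloor$, so that $\sum_tM_t\le N$. Form $\bar v_t$ by setting the coordinates $j>M_t$ to zero and rounding the others toward zero to multiples of $M_t^{-1/2}$. Let $\bar y_t=\sum_j\bar v_{tj}\lambda_j\psi_j$. Then $\|\bar y_t\|\le\|y_t\|$. Since $\lambda_j\le\Lambda/j$,

$$\sum_j\lambda_j(v_{tj}-\bar v_{tj})^2\le\frac{3\Lambda}{M_t+1}\le\frac{3\Lambda H}{N\sigma_t}.$$

Set $z'=U\Sigma\bar y$ and $z''=U\Sigma(y-\bar y)$. Write $z_i''=\sum_jw_{ij}\sqrt{\lambda_j}\,\psi_j$. The columns of $U$ are orthonormal, so

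$$\sum_{i,j}w_{ij}^2=\sum_t\sigma_t^2\sum_j\lambda_j(v_{tj}-\bar v_{tj})^2\le\frac{3\Lambda H^2}N.$$

Lemma 1(b) with $\beta=1/2$ and $\mu_j=\sqrt{\lambda_j}$ gives the second bound.

For the first bound, consider the dictionary $a'=(\sqrt{M_t}\,\bar y_t)_{t:\,M_t\ge1}$, and let $\Psi'=\Psi(a')$. By Cauchy–Schwarz, its mass is at most $\sqrt N$. The coefficients of $z_i'$ in this dictionary are $U_{it}\sigma_t/\sqrt{M_t}$. Their squares, summed over $i$ and $t$, total

$$\sum_{t:\,M_t\ge1}\frac{\sigma_t^2}{M_t}\le\frac{2H^2}N.$$

Now apply (4) and Lemma 1(b) with $\beta=1$.

It remains to count the dictionaries $a'$. There are at most $2^N$ lists of positive $M_t$. Each $\sqrt{M_t}\,\bar v_t$ is a vector in $\mathbb Z^{M_t}$ with $\ell_1$ norm at most $M_t$, so it has at most $8^{M_t}$ possible values. These data determine $a'$. ∎

### 6.2 Proof of Theorem 1

*Proof.* Let $f\in\mathcal F$. Each $W^l$ has nuclear norm at most $H$ and Frobenius norm at most $\sqrt H$. In addition, $\|W^L\|_F\le\sqrt k$. For $l<L$, take a thin singular value decomposition $W^l=U^l\Sigma^lV^{l\top}$.

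We construct dictionaries $a^l$ of mass at most $C\Theta$ and approximations $\tilde f^l$ such that, for $l<L$,

$$\tilde f^l=U^l\Sigma^ly^l,\qquad y_t^l\in\mathcal E(a^l)\ \text{ for all }t,\qquad\|y^l\|\le1.\tag{5}$$

At step $l$, let $p=\theta^0\odot x$ if $l=1$, and $p=\theta^{l-1}\odot\phi(\tilde f^{l-1})$ otherwise. In both cases $\|p\|\le1$. For $l=1$, apply Lemma 2 with $G=W^1$. For $l\ge2$, split $\tilde f^{l-1}$ by Lemma 4, and apply Lemma 3 with $\beta=1$ and $G=W^l$. Hölder's inequality gives

$$X\le\|\gamma\|_2\|\theta^{l-1}\|_2\Big(\sum_i[z_i']_1^2\Big)^{1/2}\le C\|W^l\|_F\,\Theta H,$$

$$Y\le\|\gamma\|_2\|\theta^{l-1}\|_\infty\Big(\sum_i[z_i'']_{1/2}^2\Big)^{1/2}\le\frac{C\|W^l\|_F\,\Theta H}{\sqrt N}.$$

We obtain $a^l$ and a contraction $E$ with $\|W^l(p-Ea^l)\|\le\Delta_l$, where

$$\Delta_1=\frac{C\Theta\sqrt H}N,\qquad\Delta_l=\frac{C\|W^l\|_F\,\Theta H}N\quad(l\ge2).$$

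Given the previous dictionary, $a^l$ belongs to a fixed family of size at most $e^{CN}$.

If $l=L$, set $\tilde f^L=W^LEa^L$. If $l<L$, each coordinate of $V^{l\top}Ea^l$ lies in $\mathcal E(a^l)$. Define $y_t^l$ by projecting the $t$-th coordinate onto the centered ball of $L_2(P)$ with radius $\|(V^{l\top}p)_t\|$. The projection multiplies it by a number in $[0,1]$, so it stays in the ellipsoid. Its distance to $(V^{l\top}p)_t$ does not increase, since that point lies in the ball. Thus (5) holds and $\|\tilde f^l-W^lp\|\le\Delta_l$.

Every layer is 1-Lipschitz, so $\|\tilde f^L-f\|\le\sum_l\Delta_l$. There are at most $e^{CLN}$ possibilities for $a^L$, and $\tilde f^L\in\mathcal E(a^L)^k$.

We finally cover this product of ellipsoids. By Lemma 1(b), every $y\in\mathcal E(a^L)$ has $\rho_s(y)\le C\Theta2^{-s}$. By Lemma 1(a), the ellipsoid has a net of radius $C\Theta2^{-s}$ and size at most $e^{C2^s}$. Take the largest $s$ with $2^s\le N/k$, or the net $\{0\}$ if $N<k$. We conclude that

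$$\mathcal E(a^L)^k\ \text{ has a net of radius }\ Ck^{3/2}\Theta/N\ \text{ and size at most }\ e^{CN}.\tag{6}$$

Since $k\le H$, the total error is at most $C_1A/(LN)$ for a universal $C_1\ge2$. For $\varepsilon<1$, choose $N=\lceil C_1A/(L\varepsilon)\rceil$. The entropy is then at most $CLN\le CA/\varepsilon$. For $\varepsilon\ge1$, the zero function covers the class.

Dudley's entropy integral [19], applied with $P=P_n$, gives

$$R_S(\mathcal F,\delta)\le\frac C{\sqrt n}\int_0^{2\sqrt\delta}\sqrt{A/\varepsilon}\,d\varepsilon\le C\sqrt{A/n}\;\delta^{1/4}.\qquad∎$$

### 6.3 Proof of Theorem 2

One construction supplies all the lower bounds.

**Lemma 5.** *Let $m$ be a positive multiple of $2k$, let $D\ge\max(m,8)$ be an integer, and let $P$ be uniform on the unit sphere of $\mathbb R^{m+D}$. There are a contraction $V\in\mathbb R^{k\times m}$ and at least $e^{mD/16}$ contractions $W\in\mathbb R^{m\times(m+D)}$ such that the functions $V\phi(Wx)$ have norms at most $C\sqrt{k/D}$ and mutual distances at least $c\sqrt{k/D}$.*

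*Proof.* Give the rows of $V$ disjoint supports of size $m/k$, with equally many entries $\sqrt{k/m}$ and $-\sqrt{k/m}$.

At least half of the matrices $Z\in\{\pm1\}^{m\times D}$ satisfy $\sigma_1(Z)\le C\sqrt D$ [19, Theorem 4.4.5]. By Hoeffding's inequality, a Hamming ball of radius $mD/4$ contains at most a fraction $e^{-mD/8}$ of all sign matrices. A greedy choice therefore gives at least $\frac12e^{mD/8}\ge e^{mD/16}$ matrices that satisfy the norm bound and have $\|Z-Z'\|_F^2\ge mD$ pairwise.

Put $W_Z=[\,I_m,\ Z/\sqrt D\,]/\sqrt2$. Its rows are unit vectors, and $\sigma_1(W_Z)\le C$. Let $F_Z(g)=V\phi(W_Zg)$, where $g$ is standard Gaussian. Each coordinate of $F_Z$ is $C$-Lipschitz. It also has mean zero, because each row of $V$ sums to zero. The Gaussian Poincaré inequality gives $\mathbb E\|F_Z(g)\|_2^2\le Ck$.

For a unit vector $w$ and $i\ne j$, conditioning on $\langle w,g\rangle$ gives

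$$\mathbb E[\phi(\langle w,g\rangle)g_ig_j]=\frac{w_iw_j}{\sqrt{2\pi}}.$$

For $i\le m$, only row $i$ of $W_Z$ has a nonzero $i$-th entry. The inner product of output $\nu$ of $F_Z$ with $g_ig_{m+j}$ is therefore $V_{\nu i}Z_{ij}/\sqrt{8\pi D}$. The functions $g_ig_{m+j}$ are orthonormal, so Bessel's inequality gives

$$\mathbb E\|F_Z(g)-F_{Z'}(g)\|_2^2\ge\frac km\cdot\frac{\|Z-Z'\|_F^2}{8\pi D}\ge\frac k{8\pi}.$$

By homogeneity, passing to the unit sphere divides squared norms by $m+D$, which lies in $[D,2D]$. Dividing every $W_Z$ by one universal constant makes it a contraction. ∎

*Proof of Theorem 2.* For $\vartheta_0,\vartheta_1\in[0,1]$, the function $\frac12\vartheta_0\vartheta_1V\phi(Wx)$ has the form (2) at every depth. Take $W^1=W$, $\theta^0=\vartheta_0\mathbf 1$ and $\theta^1=\vartheta_1\mathbf 1$. For $L=2$, take $W^2=V/2$. For $L\ge3$, take

$$W^2=\frac1{\sqrt2}\begin{bmatrix}V\\-V\end{bmatrix},\qquad W^3=\dots=W^{L-1}=I_{2k},\qquad W^L=\frac1{\sqrt2}[\,I_k,\ -I_k\,],$$

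and set the remaining keep rates to one. Those keep-rate vectors have norm $\sqrt{2k}\le\Theta$. All the matrices are contractions of rank at most $m$, so (ii) holds whenever $m\le H$.

Call $D$ *admissible* if it is a multiple of $2k$ and $D\ge8\Theta^2$. Consecutive admissible values have ratio at most two. Put $m_0=2k\lfloor H/(2k)\rfloor$, which lies in $[H/2,H]$. Under (3), Lemma 5 gives the following finite families.

| Contained in | $m$ | $\vartheta_0$ | $\vartheta_1$ | Scale $\zeta$ | Log size at least |
|---|---|---|---|---|---|
| $\mathcal F$ | $m_0$ | $\Theta/\sqrt{2D}$ | $1$ | $\Theta\sqrt k/D$ | $HD/32$ |
| $\mathcal F_{\rm keep}$ | $D$ | $\Theta/\sqrt{2D}$ | $\Theta/\sqrt{2D}$ | $\Theta^2\sqrt k/D^{3/2}$ | $D^2/16$ |
| $\mathcal F_{\rm tail}$ | $m_0$ | $1$ | $1$ | $\sqrt{k/D}$ | $HD/32$ |

In each family, the norms are at most $C\zeta$, the mutual distances are at least $c\zeta$, and $\|f(x)\|_2\le1/2$ on the unit ball.

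In the first row, choose an admissible $D\asymp\Theta\sqrt k/\varepsilon$ for which the distances exceed $2\varepsilon$. This proves the entropy bound.

For the second bound, choose $D\asymp\Theta\sqrt{k/\delta}$ so that all norms are at most $\sqrt\delta/2$. By the strong law of large numbers, there is a sequence $x_1,x_2,\dots$ along which the empirical Gram matrix of this finite family converges to its Gram matrix under $P$. In particular, every member eventually satisfies $\|f\|_{P_n}^2\le\delta$.

By the Lindeberg central limit theorem, the vector $\big(n^{-1/2}\sum_i\langle\xi_i,f(x_i)\rangle\big)_f$ converges in law to a centered Gaussian vector with that covariance. Its second moments are bounded, so its expected maximum converges as well. Sudakov's inequality [19] now gives

$$\liminf_{n\to\infty}\sqrt n\,R_S(\mathcal F,\delta)\ge c\sqrt\delta\,\sqrt{HD}\ge c\sqrt{\Theta H\sqrt k}\;\delta^{1/4}.\qquad∎$$

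### 6.4 Proof of Theorem 3

*Proof.* The lower bounds follow from the last two rows of the table in Section 6.3, with $D\asymp(\Theta^2\sqrt k/\varepsilon)^{2/3}$ and $D\asymp k/\varepsilon^2$ respectively.

For the upper bound, set $\theta^L=\mathbf 1\in\mathbb R^k$. We follow Section 6.2, replacing (5) by the requirement that $\tilde f^l=Fa^l$ for a contraction $F$ and that $\|\tilde f^l\|\le1$. At step $l$ we use $G=\mathrm{diag}(\theta^l)W^l$, which satisfies $\|G\|_F\le\Theta$. For $l=1$, Lemma 2 gives error at most $C\Theta^2/N$.

For $l\ge2$, put $z=\tilde f^{l-1}$. By (4), we have $z_i=\sum_jQ_{ij}\lambda_j\psi_j$, where $Q$ is a contraction and $\sum_j\lambda_j\le C\Theta$. The rows and columns of $Q$ have norms at most one. Lemma 1(b) with $\beta=3/4$ and $\mu_j=\lambda_j^{3/4}$, followed by Cauchy–Schwarz, gives

$$\sum_i[z_i]_{3/4}^4\le C\Theta^3\sum_i\Big(\sum_jQ_{ij}^2\lambda_j^{1/2}\Big)^2\le C\Theta^3\sum_{i,j}Q_{ij}^2\lambda_j\le C\Theta^4.$$

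Apply Lemma 3 with $\Psi'=\Psi(a^{l-1})$, $z'=z$, $z''=0$ and $\beta=3/4$. Since $1/r=\frac12+\frac12+\frac14$, Hölder's inequality gives $X\le C\Theta^3$. At every step we therefore have

$$\|G(p-Ea^l)\|\le C\Theta^3N^{-3/4}.$$

Define $\tilde f^l$ by projecting the $i$-th coordinate of $W^lEa^l$ onto the centered ball of radius $\|(W^lp)_i\|$. As before, this preserves the requirement and increases no coordinate error. Consequently,

$$\|\theta^l\odot(\tilde f^l-f^l)\|\le\|\theta^{l-1}\odot(\tilde f^{l-1}-f^{l-1})\|+C\Theta^3N^{-3/4},$$

where the first term on the right is absent for $l=1$.

Choose $N=\lceil(C_1L\Theta^3/\varepsilon)^{4/3}\rceil$ with $C_1$ large. Then $N\ge\Theta^4$, so the radius in (6) is at most $C\Theta^4/N\le C\Theta^3N^{-3/4}$. The total error is at most $\varepsilon$, and the cover has size at most $e^{CLN}$. ∎

### 6.5 Proof of Theorem 4

*Proof.* Below, $Pg$ and $P_ng$ denote population and sample means over pairs $(x,y)$. We use the following case of [2, Theorem 3.3].

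> Let $\mathcal G$ be a class of functions with $|g|\le4$ and $Pg^2\le16Pg$. Let $\Phi(v)$ be the expected Rademacher complexity of $\{g\in\mathcal G:Pg^2\le v\}$. Suppose that $\psi\ge16\Phi$ is positive and nondecreasing, that $\psi(v)/\sqrt v$ is nonincreasing, and that $\psi(v^*)=v^*$. Then, with probability at least $1-e^{-t}$, all $g\in\mathcal G$ satisfy $Pg\le2P_ng+Cv^*+Ct/n$.

*Upper bounds.* Consider a class of functions with values in $[-1,1]$ whose entropy is at most $A'\varepsilon^{-\alpha}$ under every distribution, where $\alpha\in\{1,4/3\}$. Let $\mathcal G$ consist of zero and the functions
$$g_f=(f-y)^2-(f^*-y)^2.$$
Then $Pg_f=\|f-f^*\|_P^2$, $|g_f|\le\min(4,4|f-f^*|)$ and $|g_f-g_{f'}|\le4|f-f'|$.

By symmetrization and contraction [20], the expected supremum of $P_ng^2$ over $\{Pg^2\le v\}$ is at most $v+C\Phi(v)$. Dudley's integral and Jensen's inequality give

$$\Phi(v)\le C\sqrt{A'/n}\,\big(v+\Phi(v)\big)^{(2-\alpha)/4}.$$

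Separating the cases $\Phi(v)\le v$ and $\Phi(v)>v$ shows that we may take

$$\psi(v)=C\sqrt{A'/n}\;v^{(2-\alpha)/4}+C(A'/n)^{2/(2+\alpha)}.$$

Its fixed point is at most $C(A'/n)^{2/(2+\alpha)}$. With Theorem 1, this proves (a).

If $f^*$ lies in the class, the least-squares estimator satisfies $P_ng_{\hat f}\le1/n$. Integrating over $t$ and using Theorems 1 and 3 gives the upper bounds $n^{-2/3}$ and $n^{-3/5}$.

For $\mathcal F_{\rm tail}$, absorb the keep rates into the matrices, whose Frobenius norms remain at most $\sqrt H$. By [9, Theorem 1], scalar ReLU networks with this constraint and inputs in the unit ball have Rademacher complexity at most $(\sqrt{2L\log2}+1)H^{L/2}/\sqrt n$. Symmetrization and contraction then give risk $O(n^{-1/2})$ for least squares.

*Lower bounds.* Take a family from the table in Section 6.3, with size $M$ and scale $\zeta$. For a member $f$, let $y\in\{\pm1\}$ have conditional mean $f(x)$. Since $|f|\le1/2$, the chi-squared bound shows that the Kullback–Leibler divergence between two sample laws is at most

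$$\tfrac43\,n\|f-f'\|_P^2\le Cn\zeta^2.$$

Fano's inequality [20] gives minimax risk at least $c\zeta^2$, provided that $Cn\zeta^2+\log2\le\frac12\log M$. For the three rows, this condition holds when $D$ is the least admissible value above

$$C(n\Theta^2/H)^{1/3},\qquad C(n\Theta^4)^{1/5},\qquad C(n/H)^{1/2},$$

respectively, with $C$ large. In the first case, $D$ has the displayed order whenever $n\ge H\Theta^4$. Then $\zeta^2\asymp(\Theta H/n)^{2/3}$, which proves (b). In the other two cases, $\zeta^2$ has order $n^{-3/5}$ and $n^{-1/2}$ as $n\to\infty$. This completes (c). ∎
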